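# A SHORT PROOF OF NOZAWA'S MAX-FLOW MIN-CUT THEOREMS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The max-flow min-cut theorem has counterparts in which a Euclidean domain takes the place of a graph. Two very general ones are due to Nozawa [15]. In this paper we derive both of them from three short lemmas.

We first recall the theorem of Ford and Fulkerson [8]. Consider a finite graph with a source, a sink and a capacity on each arc. Adding the conservation laws over the nodes on one side of a cut, one sees that the value of a flow never exceeds the capacity of the cut. The theorem says that equality holds for some flow and some cut.

In the continuous setting the graph becomes a bounded Lipschitz domain $\Omega\subset R^n$. A flow is a vector field with $\sigma(x)\in\Gamma(x)$, where $\Gamma(x)$ is a compact convex set containing $0$. A cut is a set of finite perimeter, and its capacity is obtained by integrating the support function of $\Gamma$ along its boundary in $\Omega$. Iri [12] asked for the largest flux between two parts of $\partial\Omega$. Strang [17] asked for the largest multiple of a given distribution of sources that a flow can carry, and passed from the dual problem to cuts by the coarea formula.

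Nozawa treated both problems for bounded continuous $\Gamma$, which may be nonsymmetric and have empty interior. His theorem of Strang's type [15; Theorems 4.4 and 4.9] allows capacities on $\partial\Omega$. His theorem of Iri's type [15; Theorems 5.3 and 5.6] allows storage on $\partial\Omega$ and infinitely many time steps, with summable interior capacities and storage bounds tending to zero. He later showed that duality gaps can occur for unbounded or discontinuous capacities [16]. Grieser [10] sketches the proof in an isotropic special case, and Riemannian versions are given in [4] and [11]. We know of no other proof of Nozawa's theorems in their full generality.

The proof in [15] has two long parts. One approximates functions of bounded variation by smooth functions with convergence of the anisotropic variation. The other applies a minimax theorem in paired sequence spaces. Each theorem is proved for nondegenerate $\Gamma$ first, and the general case is reached by a limit. One can shorten this route by quoting Fenchel–Rockafellar duality, strict approximation with prescribed trace and Reshetnyak's continuity theorem, but the work then lies in those results.

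Our aim is a proof which needs none of these tools. It rests on the following three observations.

(a) The equality case of the ordinary coarea formula forces the level sets of $u$ to have the same normal as $u$. This gives the anisotropic coarea formula at once (Lemma 2.4).

(b) Every function of bounded variation is the sum of a $W^{1,1}$ function and a function with zero trace. For both summands the flux of $\sigma$ can be computed from the averages of $\sigma$ over small balls. Fatou's lemma then bounds flux by capacity (Lemma 2.5).

(c) A single separation in an $L^1$ space produces an optimal flow, for all times simultaneously (Lemma 3.1).

We use no compactness argument, measurable selection, semicontinuity theorem or reduced boundary, and degenerate $\Gamma$ needs no separate treatment. Continuity of $\Gamma$ is replaced by the weaker condition (2.3) below, which upper semicontinuous capacities satisfy. As in [15], the maximum over flows is attained, and we do not claim that the infimum over cuts is.

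The ideas behind the lemmas are classical. The scheme of duality followed by level sets is Strang's. Anisotropic coarea formulas are found in [1], [5] and [15]. The bound in (b) goes back to Anzellotti [3] in the isotropic case, as does the use of regularized fields, and for continuous $\Gamma$ it is part of [15; Lemma 2.6]. Federer [6] obtained extremal fields from the Hahn–Banach theorem, and Lemma 3.1 is an instance of the Mazur–Orlicz theorem [14]. For a recent anisotropic equivalence between cut conditions and the existence of fields, see [7]. Our contribution is the short direct argument assembled from these ideas. No result proved in [15] is used.

We prove (a) and (b) in §2 and (c) in §3. The theorem of Strang's type is proved in §4 and that of Iri's type in §5.

## 2. Bounded variation, vector fields and capacities

Throughout, $\Omega$ is a bounded domain in $R^n$ with Lipschitz boundary and outer unit normal $\nu$. We write $ds$ for the $(n-1)$-dimensional Hausdorff measure on $\partial\Omega$. Relations between functions on $\partial\Omega$ are understood $ds$-almost everywhere.

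The space $BV(\Omega)$ consists of the $u\in L^1(\Omega)$ whose gradient $Du$ is a finite measure. It is contained in $L^{n/(n-1)}(\Omega)$ [2; Corollary 3.49]. We write $Du=\theta_u|Du|$ with a Borel field $\theta_u$ of unit vectors, and we set
$$H(\Omega)=\{\sigma\in L^\infty(\Omega;R^n);\ \operatorname{div}\sigma\in L^n(\Omega)\}.$$

We quote three standard theorems, none of which involves a capacity. The first two provide the traces in terms of which the problems are stated.

**Theorem 2.1** ([2; Theorem 3.87], [9]). (1) *There is a bounded linear map $\gamma:BV(\Omega)\to L^1(\partial\Omega)$, characterized by*
$$\lim_{\varepsilon\downarrow0}\varepsilon^{-n}\int_{\Omega\cap B(x,\varepsilon)}|u(y)-\gamma u(x)|\,dy=0\quad\text{for a.e. }x\in\partial\Omega .$$

(2) *The extension of $u\in BV(\Omega)$ by zero belongs to $BV(R^n)$ and has gradient $Du-\gamma u\,\nu\,ds$.*

(3) *$\gamma$ maps $W^{1,1}(\Omega)$ onto $L^1(\partial\Omega)$.*

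**Theorem 2.2** ([3; §1], [13]). *For $\sigma\in H(\Omega)$ there is a unique $\sigma\cdot\nu\in L^\infty(\partial\Omega)$ such that*
$$\int_{\partial\Omega}\sigma\cdot\nu\,\gamma u\,ds-\int_\Omega u\operatorname{div}\sigma\,dx=\int_\Omega\sigma\cdot\nabla u\,dx\tag{2.1}$$
*for all $u\in W^{1,1}(\Omega)$. Moreover $\|\sigma\cdot\nu\|_\infty\le\|\sigma\|_\infty$.*

For every $u\in BV(\Omega)$ we denote the left hand side of (2.1) by $[\sigma,u]$.

For real numbers $b$ and $r$ we put
$$\tau_rb=\chi_{\{b>r\}}-\chi_{\{0>r\}} .$$
Thus for a function $u$ we have $\tau_ru=\chi_{\{u>r\}}$ if $r\ge0$, and $\tau_ru=-\chi_{\{u\le r\}}$ if $r<0$. The third theorem is the coarea formula of Fleming and Rishel.

**Theorem 2.3** ([2; Theorem 3.40]). *If $u\in BV(\Omega)$, then $\tau_ru\in BV(\Omega)$ for a.e. $r$, and*
$$\int_\Omega g\,d|Du|=\int_R dr\int_\Omega g\,d|D\tau_ru|,\qquad \int_\Omega G\cdot dDu=\int_R dr\int_\Omega G\cdot dD\tau_ru$$
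*for all bounded Borel functions $g$ and bounded Borel vector fields $G$.*

Next we introduce capacities. Let $\Gamma$ assign a subset of $R^n$ to each point of $\Omega$, and set $\beta(v,x)=\sup_{w\in\Gamma(x)}v\cdot w$. We call $\Gamma$ a *capacity* if the following two conditions hold.

(2.2) Each $\Gamma(x)$ is compact and convex and contains $0$, and $\bigcup_x\Gamma(x)$ is bounded.

(2.3) For each $v\in R^n$ the function $\beta(v,\cdot)$ is Borel, and at every $x\in\Omega$
$$\limsup_{\varepsilon\downarrow0}\frac1{|B(x,\varepsilon)|}\int_{B(x,\varepsilon)}\beta(v,y)\,dy\le\beta(v,x).$$

Condition (2.3) holds if each $\beta(v,\cdot)$ is upper semicontinuous. In particular it holds under the hypotheses of [15], which make $\beta$ continuous. We define
$$K=\{\sigma\in L^\infty(\Omega;R^n);\ \sigma(x)\in\Gamma(x)\text{ a.e.}\},\qquad \psi(u)=\int_\Omega\beta(\theta_u(x),x)\,d|Du| .$$
For $u\in W^{1,1}(\Omega)$ we have $\psi(u)=\int_\Omega\beta(\nabla u(x),x)\,dx$.

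A *boundary capacity* is a pair of nonnegative functions $\alpha,\alpha'\in L^\infty(\partial\Omega)$. With it we associate
$$K'=\{\kappa\in L^\infty(\partial\Omega);\ -\alpha\le\kappa\le\alpha'\},\qquad \zeta(h)=\int_{\partial\Omega}(\alpha h^++\alpha'h^-)\,ds .$$
Clearly
$$-\int_{\partial\Omega}\kappa h\,ds\le\zeta(h)\quad\text{for }\kappa\in K',\ h\in L^1(\partial\Omega).\tag{2.4}$$

Our first lemma decomposes every quantity that we need into level sets.

**Lemma 2.4.** *Let $u,u'\in BV(\Omega)$, and let $L(u)=\int_\Omega Fu\,dx+\int_{\partial\Omega}f\gamma u\,ds$ with $F\in L^n(\Omega)$ and $f\in L^\infty(\partial\Omega)$. Then $\gamma\tau_ru=\tau_r\gamma u$ for a.e. $r$, and*
$$L(u)=\int_RL(\tau_ru)\,dr,\qquad\zeta(\gamma u-\gamma u')=\int_R\zeta(\gamma\tau_ru-\gamma\tau_ru')\,dr,\qquad\psi(u)=\int_R\psi(\tau_ru)\,dr .$$

Proof. For all but countably many $r$ the set $\{\gamma u=r\}$ is null in $\partial\Omega$. If $\gamma u(x)\ne r$, then
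$$|\tau_ru(y)-\tau_r\gamma u(x)|\le\frac{|u(y)-\gamma u(x)|}{|r-\gamma u(x)|},$$
because the left hand side is $0$ or $1$, and is $1$ only if $r$ lies between $u(y)$ and $\gamma u(x)$. Hence $\gamma\tau_ru=\tau_r\gamma u$ for a.e. $r$, by Theorem 2.1 (1).

The formulas for $L$ and $\zeta$ now follow from Fubini's theorem and the identities $(b-b')^\pm=\int_R(\tau_rb-\tau_rb')^\pm dr$, where for $L$ we take $b'=0$.

Finally, Theorem 2.3 with $g=1$ and $G=\theta_u$ gives
$$\int_Rdr\int_\Omega(1-\theta_u\cdot\theta_{\tau_ru})\,d|D\tau_ru|=|Du|(\Omega)-\int_\Omega\theta_u\cdot dDu=0 .$$
The integrand is nonnegative. So for a.e. $r$ we have $\theta_{\tau_ru}=\theta_u$ almost everywhere with respect to $|D\tau_ru|$. Theorem 2.3 with $g(x)=\beta(\theta_u(x),x)$ is then the formula for $\psi$. ∎

The second lemma says that flux is bounded by capacity.

**Lemma 2.5.** *If $\sigma\in K\cap H(\Omega)$ and $u\in BV(\Omega)$, then $[\sigma,u]\le\psi(u)$.*

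Proof. The functional $[\sigma,\cdot]$ has the form of $L$ in Lemma 2.4. It therefore suffices to treat the functions $\tau_ru$, and we may assume $|u|\le1$. Extend $\sigma$ and $u$ by zero, and let $\sigma_\varepsilon(x)$ and $u_\varepsilon(x)$ be their averages over $B(x,\varepsilon)$. We claim that
$$[\sigma,u]=\lim_{\varepsilon\downarrow0}\int_\Omega\sigma_\varepsilon\cdot dDu .\tag{2.5}$$

If $u\in W^{1,1}(\Omega)$, this follows from (2.1), since $\sigma_\varepsilon\to\sigma$ boundedly a.e.

Suppose next that $u$ is bounded and $\gamma u=0$. By Theorem 2.1 (2) the extension of $u$ has gradient $Du$, with no part on $\partial\Omega$. Thus the Lipschitz function $u_\varepsilon$ satisfies $\nabla u_\varepsilon(x)=Du(\Omega\cap B(x,\varepsilon))/|B(x,\varepsilon)|$ a.e. By (2.1) and Fubini's theorem,
$$[\sigma,u_\varepsilon]=\int_\Omega\sigma\cdot\nabla u_\varepsilon\,dx=\int_\Omega\sigma_\varepsilon\cdot dDu .$$
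The $u_\varepsilon$ are uniformly bounded. They tend to $u$ a.e. in $\Omega$, and to $0$ a.e. on $\partial\Omega$ by Theorem 2.1 (1). So $[\sigma,u_\varepsilon]\to[\sigma,u]$, and (2.5) holds again.

In general, choose $w\in W^{1,1}(\Omega)$ with $\gamma w=\gamma u$. Since $|\gamma u|\le1$, truncating $w$ at $\pm1$ does not change its trace, by Theorem 2.1 (1). We may thus take $w$ bounded. The two cases above apply to $w$ and $u-w$, and (2.5) follows by addition.

Now fix $x\in\Omega$ and put $v=\theta_u(x)$. Since $\sigma(y)\cdot v\le\beta(v,y)$ for a.e. $y\in\Omega$, condition (2.3) gives
$$\limsup_{\varepsilon\downarrow0}\sigma_\varepsilon(x)\cdot\theta_u(x)\le\beta(\theta_u(x),x).$$
The functions $\sigma_\varepsilon\cdot\theta_u$ are uniformly bounded and $|Du|$ is finite. Fatou's lemma, applied in (2.5), yields $[\sigma,u]\le\psi(u)$. ∎

REMARK 2.6. Condition (2.3) is only a choice of representative. Suppose that $\Gamma$ satisfies (2.2) and that each $\beta(v,\cdot)$ is Lebesgue measurable. Let $\beta^*(v,x)$ be the upper limit in (2.3). It is Borel in $x$, and nonnegative and sublinear in $v$, so it is the support function of a mapping $\Gamma^*$ satisfying (2.2). Lebesgue's differentiation theorem, applied for rational $v$, shows that $\Gamma^*=\Gamma$ a.e. Hence $\Gamma^*$ satisfies (2.3) and defines the same set $K$. The theorems below therefore apply to bounded measurable $\Gamma$, provided that cuts are measured with $\Gamma^*$.

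## 3. A duality lemma

Let $T$ be a finite or countable set. For each $t\in T$ let $\Gamma_t$ be a capacity and $(\alpha_t,\alpha_t')$ a boundary capacity, and let $\beta_t,K_t,\psi_t,K_t',\zeta_t$ be the associated objects. We assume that $\alpha_t,\alpha'_t$ are bounded uniformly in $t$, and we fix numbers $c_t>0$ such that $|w|\le c_t$ for all $w\in\bigcup_x\Gamma_t(x)$.

Let $X$ be the space of families $\xi=(g_t,h_t)_{t\in T}$ with $g_t\in L^1(\Omega;R^n)$, $h_t\in L^1(\partial\Omega)$ and
$$\|\xi\|=\sum_t\big(c_t\|g_t\|_1+\|h_t\|_1\big)<\infty .$$
On $X$ we consider the functional
$$p(\xi)=\sum_t\Big\{\int_\Omega\beta_t(g_t(x),x)\,dx+\zeta_t(h_t)\Big\}.$$

**Lemma 3.1.** *Let $C\subset X$ be nonempty and convex, and suppose that $p\ge m$ on $C$, where $0\le m<\infty$. Then there are $\sigma_t\in K_t$ and $\kappa_t\in K'_t$ such that*
$$\sum_t\Big\{\int_\Omega\sigma_t\cdot g_t\,dx-\int_{\partial\Omega}\kappa_th_t\,ds\Big\}\ge m\quad\text{for all }(g_t,h_t)_{t\in T}\in C.\tag{3.1}$$

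Proof. If $m=0$, take $\sigma_t=0$ and $\kappa_t=0$. Let $m>0$. The functional $p$ is nonnegative, sublinear and bounded by a multiple of the norm. Hence $U=\{p<m\}$ is an open convex set which contains $0$ and misses $C$. By the Hahn–Banach separation theorem there is a continuous linear functional $\ell$ with $\ell<m$ on $U$ and $\ell\ge m$ on $C$. If $q>p(\xi)$, then $m\xi/q\in U$, and so $\ell(\xi)<q$. Thus $\ell\le p$.

On each coordinate space $\ell$ is represented by an $L^\infty$ function, which we call $\sigma_t$ or $-\kappa_t$ respectively. Finitely supported families are dense in $X$, so $\ell$ is the sum in (3.1).

Apply $\ell\le p$ to a family whose only nonzero entry is $g_t=v\chi_N$, with $N\subset\Omega$ Borel. We find that, for a.e. $x$, $\sigma_t(x)\cdot v\le\beta_t(v,x)$ for all rational $v$, and hence for all $v$. As $\Gamma_t(x)$ is closed and convex, this means $\sigma_t(x)\in\Gamma_t(x)$. In the same way $h_t=\pm\chi_N$, with $N\subset\partial\Omega$, gives $-\alpha_t\le\kappa_t\le\alpha_t'$. ∎

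## 4. The max-flow min-cut theorem of Strang's type

Let $\Gamma$ be a capacity and $(\alpha,\alpha')$ a boundary capacity. Let $\Omega'\subset\Omega$ and $A'\subset\Lambda\subset\partial\Omega$ be Borel sets, and let $F\in L^n(\Omega)$ and $f\in L^\infty(\Lambda)$. We assume that
$$a=\int_{\Omega'}F\,dx+\int_{A'}f\,ds>0,\tag{4.1}$$
and we set
$$V=\{u\in BV(\Omega);\ \gamma u=0\text{ on }\partial\Omega-\Lambda\},$$
$$L(u)=\int_\Omega Fu\,dx+\int_\Lambda f\gamma u\,ds,\qquad J(u)=\psi(u)+\zeta(\gamma u).$$
The max-flow problem, its dual and the min-cut problem are the following.

$(\mathrm M\Phi_1)$ Maximize $a\lambda$ subject to $\lambda\ge0$, $\sigma\in K$, $\kappa\in K'$, $\operatorname{div}\sigma=-\lambda F$ in $\Omega$, and $\sigma\cdot\nu-\kappa=\lambda f$ on $\Lambda$.

$(\mathrm M\Phi_1^*)$ Minimize $J(u)$ subject to $u\in V$ and $L(u)\ge a$.

$(\mathrm M\Gamma_1)$ Minimize $aJ(u)/L(u)$ subject to $u\in V$, $L(u)>0$, and $u=\pm\chi_S$ for some $S\subset\Omega$.

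The same symbols without parentheses denote the values of the problems.

**Lemma 4.1.** $M\Phi_1\le M\Phi_1^*\le M\Gamma_1$.

Proof. Let $(\lambda,\sigma,\kappa)$ be feasible and let $u\in V$. By the definition of $[\sigma,u]$, Lemma 2.5 and (2.4),
$$\lambda L(u)=[\sigma,u]-\int_{\partial\Omega}\kappa\,\gamma u\,ds\le J(u).$$
This gives the first inequality. If $u$ is feasible for $(\mathrm M\Gamma_1)$, then $au/L(u)$ is feasible for $(\mathrm M\Phi_1^*)$, which gives the second. ∎

**Lemma 4.2.** *$M\Gamma_1$ is finite, and $(\mathrm M\Phi_1)$ has a feasible element with $a\lambda\ge M\Gamma_1$.*

Proof. Put $m=M\Gamma_1/a$ and $W=V\cap W^{1,1}(\Omega)$. If $L$ vanished on $W$, test functions would give $F=0$, and Theorem 2.1 (3) would then give $f=0$, contrary to (4.1). So there are $u\in W$ with $L(u)=1$.

Take any such $u$. By Lemma 2.4, $\tau_ru\in V$ for a.e. $r$, and $\int_R L(\tau_ru)\,dr=1$. Hence some $\tau_ru$ is feasible for $(\mathrm M\Gamma_1)$, and $m<\infty$. Moreover $mL(\tau_ru)\le J(\tau_ru)$ for a.e. $r$. This is the definition of $m$ when $L(\tau_ru)>0$, and it is trivial otherwise. Integrating by Lemma 2.4, we get $m\le J(u)$.

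We can thus apply Lemma 3.1, with $T$ a single point, to $C=\{(\nabla u,\gamma u);\ u\in W,\ L(u)=1\}$. We obtain $\sigma\in K$ and $\kappa\in K'$ such that
$$\int_\Omega\sigma\cdot\nabla u\,dx-\int_{\partial\Omega}\kappa\,\gamma u\,ds\ge m\quad\text{whenever }u\in W,\ L(u)=1 .$$
A linear functional which is bounded below on an affine hyperplane is constant on it. Calling the constant $\lambda$, we have $\lambda\ge m$ and
$$\int_\Omega\sigma\cdot\nabla u\,dx-\int_{\partial\Omega}\kappa\,\gamma u\,ds=\lambda L(u)\quad\text{for all }u\in W .$$
Taking $u\in C_0^\infty(\Omega)$ gives $\operatorname{div}\sigma=-\lambda F$, so that $\sigma\in H(\Omega)$. By (2.1) the identity then becomes $\int_\Lambda(\sigma\cdot\nu-\kappa-\lambda f)\gamma u\,ds=0$. By Theorem 2.1 (3), $\gamma u$ is an arbitrary integrable function on $\Lambda$. Hence $\sigma\cdot\nu-\kappa=\lambda f$ on $\Lambda$. ∎

The two lemmas together give the first max-flow min-cut theorem.

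**Theorem 4.3.** *Assume* (2.2), (2.3) *and* (4.1). *Then $M\Phi_1=M\Phi_1^*=M\Gamma_1<\infty$, and $(\mathrm M\Phi_1)$ has an optimal solution.*

REMARK 4.4. Theorems 4.4 and 4.9 of [15] also list three auxiliary values, and these agree with the above as well. The quantity written $(\sigma\nabla u)(\Omega)$ there is our $[\sigma,u]$, by the Green formula of [13]. Thus the problem $(\mathrm{MF}_1)$ is $(\mathrm M\Phi_1)$ with its equations in weak form. The problems $(\mathrm{MF}_1^*)$ and $(\mathrm{MC}_1)$ are $(\mathrm M\Phi_1^*)$ and $(\mathrm M\Gamma_1)$ with $\psi$ replaced by
$$\hat\psi(u)=\sup\{[\sigma,u];\ \sigma\in K\cap H(\Omega)\}.$$
The proof of Lemma 4.1 applies to $\hat\psi$ unchanged, and $\hat\psi\le\psi$ by Lemma 2.5. So both values lie between $M\Phi_1$ and $M\Gamma_1$.

Theorem 4.4 of [15], which does not mention cuts, also allows $a\le0$. In that case the zero flow and $u=0$ are optimal, and all its values are $0$.

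## 5. The max-flow min-cut theorem of Iri's type

Let $T=\{0,1,2,\dots\}$. Let $A,B$ be disjoint Borel subsets of $\partial\Omega$, and put $E=\partial\Omega-(A\cup B)$. We take $\Gamma_t,\alpha_t,\alpha_t',c_t$ as in §3 and assume
$$\alpha_t=\alpha_t'=0\ \text{ on }A\cup B,\qquad\sum_tc_t<\infty,\qquad\lim_{t\to\infty}\big(\|\alpha_t\|_\infty+\|\alpha_t'\|_\infty\big)=0 .\tag{5.1}$$

In [15] the $\Gamma_t$ are continuous, and summability is required of $M_t=\sup_{\sigma\in K_t}\|\sigma\|_\infty$. This is covered by (5.1). Indeed, for $w\in\Gamma_t(x_0)$, the point of $\Gamma_t(x)$ nearest to $w$ is then a continuous field in $K_t$ which equals $w$ at $x_0$. Hence $|w|\le M_t$, and we may take $c_t=M_t+2^{-t}$.

For a sequence $z=(z_t)_{t\in T}$ in $BV(\Omega)$ we now write
$$J(z)=\sum_t\big\{\psi_t(z_t)+\zeta_t(\gamma z_t-\gamma z_{t+1})\big\}.$$
We consider the following problems, in which the constraints are imposed for all $t\in T$.

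$(\mathrm M\Psi_2)$ Maximize $\sum_t\int_A\sigma_t\cdot\nu\,ds$ subject to $\sigma_t\in K_t$, $\operatorname{div}\sigma_t=0$, $\sigma_t\cdot\nu\ge0$ on $A$, and $\chi_E\sum_{j=0}^t\sigma_j\cdot\nu\in K_t'$.

$(\mathrm M\Psi_2^*)$ Minimize $J(z)$ subject to $z_t\in BV(\Omega)$, $\gamma z_t\ge1$ on $A$, and $\gamma z_t=0$ on $B$.

$(\mathrm M\Gamma_2)$ Minimize $J(z)$ subject to $z_t=\chi_{S_t}\in BV(\Omega)$, $\gamma z_t=1$ on $A$, and $\gamma z_t=0$ on $B$.

Feasible elements of $(\mathrm M\Psi_2)$ are called flows, and those of $(\mathrm M\Gamma_2)$ are called cuts. Let $m$ be the infimum of $J$ over the cuts which are constant in $t$ from some time on. Evidently $M\Psi_2^*\le M\Gamma_2\le m$.

**Lemma 5.1.** *If $z$ is feasible for $(\mathrm M\Psi_2^*)$, then $\tau_rz=(\tau_rz_t)_{t\in T}$ is a cut for a.e. $r\in(0,1)$, and $\int_0^1J(\tau_rz)\,dr\le J(z)$.*

Proof. By Lemma 2.4, for a.e. $r\in(0,1)$ and all $t$ the trace of $\tau_rz_t$ is $\chi_{\{\gamma z_t>r\}}$. This equals $1$ on $A$ and $0$ on $B$. Summing the formulas of that lemma over $t$ gives $J(z)=\int_RJ(\tau_rz)\,dr$, and the integrand is nonnegative. ∎

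**Lemma 5.2.** *Let $(\sigma_t)$ be a flow, and let $z$ be feasible for $(\mathrm M\Psi_2^*)$ with $\sup_t\|\gamma z_t\|_1<\infty$. Then $\sum_t\int_A\sigma_t\cdot\nu\,ds\le J(z)$.*

Proof. Put $\Theta_t=\chi_E\sum_{j=0}^t\sigma_j\cdot\nu$ and $\Theta_{-1}=0$. Since $\operatorname{div}\sigma_t=0$ and $\gamma z_t=0$ on $B$,
$$\int_A\sigma_t\cdot\nu\,ds\le\int_A\sigma_t\cdot\nu\,\gamma z_t\,ds=[\sigma_t,z_t]-\int_{\partial\Omega}(\Theta_t-\Theta_{t-1})\gamma z_t\,ds .$$
Summation by parts gives
$$\sum_{t=0}^N\int_A\sigma_t\cdot\nu\,ds\le\sum_{t=0}^N\Big\{[\sigma_t,z_t]-\int_{\partial\Omega}\Theta_t(\gamma z_t-\gamma z_{t+1})\,ds\Big\}-\int_{\partial\Omega}\Theta_N\,\gamma z_{N+1}\,ds .$$
The sum on the right is at most $J(z)$, by Lemma 2.5 and (2.4). The last integral tends to $0$ as $N\to\infty$, because $\Theta_N\in K_N'$ and (5.1) give $\|\Theta_N\|_\infty\to0$. ∎

**Lemma 5.3.** *The number $m$ is finite, and there is a flow of value at least $m$.*

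Proof. Choose $w\in W^{1,1}(\Omega)$ with $\gamma w=\chi_A$. Let $Z$ be the set of feasible elements $z$ of $(\mathrm M\Psi_2^*)$ such that $z_t\in W^{1,1}(\Omega)$ for all $t$ and $z_t=w$ for all large $t$. This set is convex and contains the constant sequence $w$.

For $z\in Z$ the family $\xi(z)=(\nabla z_t,\gamma z_t-\gamma z_{t+1})_{t\in T}$ lies in $X$, because $\sum_tc_t<\infty$, and $p(\xi(z))=J(z)<\infty$. The cuts $\tau_rz$ are eventually constant, so Lemma 5.1 gives $m\le J(z)$. In particular $m$ is finite. Lemma 3.1 with $C=\xi(Z)$ yields $\sigma_t\in K_t$ and $\Theta_t\in K_t'$ such that
$$\sum_t\Big\{\int_\Omega\sigma_t\cdot\nabla z_t\,dx-\int_{\partial\Omega}\Theta_t(\gamma z_t-\gamma z_{t+1})\,ds\Big\}\ge m\quad\text{for all }z\in Z.\tag{5.2}$$
Note that $\Theta_t=0$ on $A\cup B$, and put $\Theta_{-1}=0$.

Fix $t$, and let $\varphi\in W^{1,1}(\Omega)$ satisfy $\gamma\varphi\ge0$ on $A$ and $\gamma\varphi=0$ on $B$. In (5.2) take $z_t=w+k\varphi$ with $k>0$, and $z_j=w$ for $j\ne t$. Dividing by $k$ and letting $k\to\infty$, we get
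$$\int_\Omega\sigma_t\cdot\nabla\varphi\,dx\ge\int_{\partial\Omega}(\Theta_t-\Theta_{t-1})\gamma\varphi\,ds .$$
Taking $\pm\varphi\in C_0^\infty(\Omega)$ gives $\operatorname{div}\sigma_t=0$. By (2.1) the inequality then reads
$$\int_{\partial\Omega}(\sigma_t\cdot\nu-\Theta_t+\Theta_{t-1})\gamma\varphi\,ds\ge0 .$$
By Theorem 2.1 (3), $\gamma\varphi$ may be any integrable function which is nonnegative on $A$ and zero on $B$. Hence $\sigma_t\cdot\nu\ge0$ on $A$, and $\sigma_t\cdot\nu=\Theta_t-\Theta_{t-1}$ on $E$. It follows that $\chi_E\sum_{j=0}^t\sigma_j\cdot\nu=\Theta_t\in K_t'$, so $(\sigma_t)$ is a flow.

Finally, (5.2) for the constant sequence $w$, together with (2.1), gives
$$m\le\sum_t\int_\Omega\sigma_t\cdot\nabla w\,dx=\sum_t\int_A\sigma_t\cdot\nu\,ds .$$
∎

We arrive at the second max-flow min-cut theorem.

**Theorem 5.4.** *Assume that each $\Gamma_t$ satisfies* (2.2) *and* (2.3), *and that* (5.1) *holds. Then $M\Psi_2=M\Psi_2^*=M\Gamma_2=m<\infty$, and $(\mathrm M\Psi_2)$ has an optimal solution.*

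Proof. Lemma 5.1 gives $M\Gamma_2\le M\Psi_2^*$, so these two values are equal. The traces of a cut are bounded by $1$, so Lemma 5.2 gives $M\Psi_2\le M\Gamma_2\le m$. The flow of Lemma 5.3 has value at least $m$. Hence it is optimal and all the values coincide. ∎

REMARK 5.5. The auxiliary values in Theorems 5.3 and 5.6 of [15] also equal $m$. The problems $(\mathrm M\Phi_2)$ and $(\mathrm{MF}_2)$ there are $(\mathrm M\Psi_2)$ and its weak form, written with the extra variable $\kappa_t=\chi_E\,\sigma_t\cdot\nu$. Their convergence requirements hold for every flow, by (5.1) and the bound in Theorem 2.2.

The problems $(\mathrm{MF}_2^*)$ and $(\mathrm{MC}_2)$ arise from $(\mathrm M\Psi_2^*)$ and $(\mathrm M\Gamma_2)$ by two changes. Each $\psi_t$ is replaced by the functional $\hat\psi_t\le\psi_t$ of Remark 4.4, and only sequences which are bounded in $BV(\Omega)$ and satisfy $\sum_t\|\gamma z_t-\gamma z_{t+1}\|_{L^1(E)}<\infty$ are admitted. (If $A$ is a null set, all the values are $0$.) Eventually constant cuts are admitted, so both values are at most $m$. The proof of Lemma 5.2 applies to $\hat\psi_t$ unchanged, so both are at least $M\Psi_2$.

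REMARK 5.6. When $z$ is a cut, the proof of Lemma 5.2 does not use the sign of $\sigma_t\cdot\nu$ on $A$. That constraint may therefore be dropped from $(\mathrm M\Psi_2)$ without changing the value, which recovers [15; Remark 5.7].
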